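# Best-of-Both-Worlds Online Learning in Linear MDPs with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns episodic linear Markov decision processes with known dynamics, changing rewards and bandit feedback. Let $d$ be the feature dimension, $H$ the episode length, $K$ the number of actions and $T$ the number of episodes. We give one algorithm with two guarantees, neither of which depends on the number of states or on an exploration assumption. Against any adversary, its regret is $O(H\sqrt{dT\log K})$, which is minimax optimal up to a universal constant for $K\le 2^d$. For stochastic rewards with action gap $\Delta$, its regret is $O(dH^2\log(HT)\log(KHT)/\Delta)$, which is optimal up to one logarithmic factor. Corrupting the stochastic rewards adds a term proportional to the square root of the total corruption.

## 1 Introduction

An agent plays $T$ episodes in a Markov decision process (MDP) with a huge state space. The reward function may change between episodes, and the agent sees only the rewards along its own trajectory. Its regret is its shortfall relative to the best fixed policy. Rewards and transitions are linear in $d$ known features, as in Jin et al. (2020).

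Neu and Olkhovskaya (2021) initiated the study of this problem with known dynamics. Suitably tuned, their main theorem gives regret of order $\sqrt{dHT\,D(\mu^*\|\mu_0)}$, where $D$ is the relative entropy between the occupancy measures of the comparator and the uniform policy. For a deterministic comparator, $D$ is at least $H\log K$ and can be of order $H^2\log K$. The theorem requires the uniform policy to explore every feature direction, and it gives the same $\sqrt T$ rate however benign the rewards are.

We improve this theorem in two ways. First, we obtain the worst-case rate $H\sqrt{dT\log K}$, with no exploration assumption and no further logarithms or additive terms. Second, the same algorithm has polylogarithmic regret when the rewards are stochastic with a gap. It is not told the regime, the gap or the amount of corruption. To our knowledge, this is the first such "best-of-both-worlds" guarantee for linear MDPs that is independent of the size of the state space. Lower bounds show that the powers of $d$ and $H$ are optimal in both regimes.

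Earlier improvements concerned the worst case. Luo, Wei and Lee (2021) removed the exploration assumption at the price of $T^{2/3}$ regret. Dai et al. (2023) improved this to $\widetilde O(H^3\sqrt{dT})$. Both works need only linear action values and a simulator. For unknown dynamics, Liu, Wei and Zimmert (2024) attained $\sqrt T$ regret inefficiently. Liu, Wei and Zhou (2026) and Kulkarni et al. (2026) gave efficient algorithms with regret $\widetilde O(d^5H^{9/2}\sqrt T)$ and $\widetilde O(d^3H^4\sqrt T)$, respectively. Logarithmic regret is known for linear MDPs with a fixed reward function (He, Zhou and Gu, 2021), but without an adversarial guarantee.

Best-of-both-worlds learning goes back to Bubeck and Slivkins (2012). The results for tabular MDPs (Jin and Luo, 2020; Jin, Huang and Luo, 2021) scale with the number of states. One can instead treat policies as the arms of a linear bandit and apply the results of Dann, Wei and Zimmert (2023) or Kong, Zhao and Li (2023). The relevant gap is then the one between the two best policies, which can be $\Delta$ times the probability of the rarest state. Kuroki et al. (2024) treat linear contextual bandits, where actions do not affect states.

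Like Zimin and Neu (2013) and Neu and Olkhovskaya (2021), we optimize over occupancy measures, and we keep the conditional entropy regularizer of the latter paper. Its weight is set by the stability–penalty matching principle of Ito, Tsuchiya and Honda (2024), which builds on their entropy-adaptive learning rates (2022). We add a Tsallis entropy (Audibert and Bubeck, 2009) over states. Erez and Koren (2021) combined Tsallis and Shannon entropies for feedback graphs. Two ingredients are specific to this paper. One is an inequality showing that, with Lewis weights (Lewis, 1978; Cohen and Peng, 2015), the Tsallis term behaves as though each layer had $d$ states. The other is a reward estimator that divides its variance between the two regularizers according to the entropy of the current policy.

**Notation.** We write $\|v\|_B^2=v^\top Bv$. A positive semidefinite matrix is always inverted on its range. The letter $c$ denotes positive universal constants. We write $[s]_\alpha$ for the number $s$ clipped to $[-\frac1{4\alpha},\frac1{4\alpha}]$, so that
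$$|s-[s]_\alpha|\le\alpha s^2. \tag{1}$$

## 2 Preliminaries

The state space $\mathcal X$ is finite and consists of layers $\mathcal X_1=\{x_1\},\mathcal X_2,\dots,\mathcal X_H$, with $H\ge2$. Transitions go from each layer to the next, and unreachable states are discarded. There are $K\ge2$ actions.

Before episode $t$, a possibly adaptive adversary chooses a reward function $r_t$ with values in $[0,1]$. At each step $h$, the learner sees a state $X_{t,h}$, takes an action $A_{t,h}$ and observes $r_t(X_{t,h},A_{t,h})$.

**Assumption 1 (Linear MDP).** There are known maps $\varphi$ and $m$ into $\mathbb R^d$, and unknown vectors $\theta_{t,h}$, such that for $x\in\mathcal X_h$ and $x'\in\mathcal X_{h+1}$,
$$P(x'|x,a)=\langle m(x'),\varphi(x,a)\rangle,\qquad r_t(x,a)=\langle\theta_{t,h},\varphi(x,a)\rangle .$$

The occupancy measure $\mu(x,a)$ of a policy is its probability of visiting $(x,a)$. These measures form a polytope $\mathcal U$. Each $\mu$ has a state marginal $q(x)=\sum_a\mu(x,a)$ and a policy $\pi(a|x)=\mu(x,a)/q(x)$, which inherit its subscripts and primes. The uniform policy has occupancy measure $\mu_0>0$.

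Set $m(x_1)=e_1$. For every $\mu\in\mathcal U$ and every $h$, there is then a vector $y$ with
$$q(x)=\langle m(x),y\rangle\qquad(x\in\mathcal X_h). \tag{2}$$
For $h\ge2$, it is the mean feature vector in layer $h-1$.

If the learner plays $\mu_t$ in episode $t$, its regret is
$$\mathfrak R_T=\max_{\mu^*\in\mathcal U}\mathbb E\sum_{t=1}^T\langle\mu^*-\mu_t,r_t\rangle .$$

For a deterministic policy $\pi^*$, let $N_T(\pi^*)$ be the expected number of pairs $(t,h)$ with $A_{t,h}\ne\pi^*(X_{t,h})$. Following Zimmert and Seldin (2021) and Jin and Luo (2020), we describe benign environments by the condition
$$\mathfrak R_T\ge\Delta N_T(\pi^*)-C\qquad\text{for some }\pi^*,\ \Delta\in(0,1],\ C\ge0. \tag{3}$$

An environment is *stochastic with gap $\Delta$* if the $r_t$ are i.i.d. and the optimal value functions of their mean $r$ satisfy $V^*(x)-Q^*(x,a)\ge\Delta$ for all $a\ne\pi^*(x)$. Rewards within an episode may be dependent. The performance difference identity
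$$\langle\mu^{\pi^*}-\mu,r\rangle=\sum_{x,a}\mu(x,a)\bigl(V^*(x)-Q^*(x,a)\bigr)$$
then gives (3) with $C=0$. If an adversary changes such functions $r'_t$ into functions $r_t$ satisfying Assumption 1, then (3) holds with
$$C=2\,\mathbb E\sum_{t,h}\max_{x\in\mathcal X_h,\,a}|r_t(x,a)-r'_t(x,a)|.$$

## 3 Algorithm and main results

The algorithm follows the regularized leader, with two regularizers whose weights depend on the policies played.

### 3.1 The policy update rule

For a positive function $p$ on $\mathcal X_h$, let
$$\Gamma_h(p)=\sum_{x\in\mathcal X_h}\frac{m(x)m(x)^\top}{p(x)} .$$
The $\ell_1$ *Lewis weights* of the layer are the positive solution of $w^\star(x)=\|m(x)\|_{\Gamma_h(w^\star)^{-1}}$. Fix any $w$ with $w^\star\le w\le2w^\star$. Our regularizers are the concave functions
$$\mathcal E(\mu)=\sum_{x,a}\mu(x,a)\log\frac1{\pi(a|x)},\qquad \mathcal W(\mu)=2\sum_x\sqrt{w(x)q(x)} .$$
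The Bregman divergences of $-\mathcal E$ and $-\mathcal W$ are
$$D_C(\mu'\|\mu)=\sum_xq'(x)\,\mathrm{KL}\bigl(\pi'(\cdot|x)\|\pi(\cdot|x)\bigr),\qquad D_W(\mu'\|\mu)=\sum_x\sqrt{\frac{w(x)}{q(x)}}\Bigl(\sqrt{q'(x)}-\sqrt{q(x)}\Bigr)^2 .$$

Let $z(u)$ equal $dH^2$ for $u\le1$ and $dH$ for $u\ge2$, with linear interpolation in between. Put
$$G_t(u)=\frac{64\,z(u)}{\max\{u,t^{-2}\}} .$$
Given earlier reward estimates $\hat r_s$ and positive numbers $\tau_{t-1},\gamma_t$, define
$$F_t(\mu)=\sum_{s<t}\langle\mu,\hat r_s\rangle+\gamma_t\mathcal W(\mu)+\int_0^{\mathcal E(\mu)}\sqrt{\tau_{t-1}^2+G_t(u)}\,du .$$

> **Algorithm 1.** Set $\tau_0=8\sqrt d$ and $n_0=0$. For $t=1,2,\dots$:
>
> 1. Set $\gamma_t=60\sqrt{d+n_{t-1}}$ and choose $\mu_t\in\arg\max_{\mathcal U}F_t$.
> 2. Set $\mathcal E_t=\mathcal E(\mu_t)$, $\ \tau_t=\sqrt{\tau_{t-1}^2+G_t(\mathcal E_t)}\ $ and $\ n_t=n_{t-1}+\mathbf 1\{\mathcal E_t>1\}$.
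> 3. Play $\pi_t$ and form the estimate $\hat r_t$ of Section 3.2.

The integral lets a single concave program choose both the policy and the weight $\tau_t$ of the entropy.

**Proposition 1.** *The function $F_t$ is concave and $\mu_t$ is strictly positive. Let $\Psi_t(\mu)=\sum_{s<t}\langle\mu,\hat r_s\rangle+\tau_t\mathcal E(\mu)+\gamma_t\mathcal W(\mu)$. For all $\mu\in\mathcal U$,*
$$\Psi_t(\mu)\le\Psi_t(\mu_t)-\tau_tD_C(\mu\|\mu_t)-\gamma_tD_W(\mu\|\mu_t). \tag{4}$$

### 3.2 The reward estimator

Fix an episode $t$ and a layer $h$, and drop these indices. Put $\eta=1/\tau_t$ and $\beta=1/\gamma_t$. Let $(X,A,Y)$ be the state, action and reward observed in the layer, and let $\Sigma=\sum_{x\in\mathcal X_h,a}\mu(x,a)\varphi(x,a)\varphi(x,a)^\top$.

The usual least-squares estimate and a bound on its second moment are
$$Z(x,a)=\varphi(x,a)^\top\Sigma^{-1}\varphi(X,A)\,Y,\qquad v(x,a)=\|\varphi(x,a)\|_{\Sigma^{-1}}^2 .$$
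In place of forced exploration, we clip $Z$ and add a variance bonus, in the spirit of Bartlett et al. (2008):
$$b_\alpha=\min\{1,\alpha v\},\qquad g_\alpha=(1-b_\alpha)[Z]_\alpha+2b_\alpha .$$

**If $\mathcal E_t\le1$,** we set $\hat r_t=g_{\eta H}$. The conditional entropy alone absorbs the variance of this estimate, at a cost of order $dH^2/\tau_t$. This is affordable because raising $\tau_t$ is cheap when the entropy is small.

**If $\mathcal E_t>1$,** only the differences between actions are charged to the conditional entropy, and the mean reward of each state is estimated separately. Define
$$\ell(x)=\frac1\eta\log\sum_a\pi(a|x)e^{\eta g_\eta(x,a)},\qquad \bar b(x)=\sum_a\pi(a|x)b_\eta(x,a).$$
Using implicit exploration (Kocák et al., 2014), put
$$p=q+16\beta^2w,\qquad\psi=m/p,\qquad\Gamma=\Gamma_h(p),\qquad\kappa=\beta\sqrt{p/w},$$
$$\zeta(x)=\psi(x)^\top\Gamma^{-1}\psi(X)\,(1-Y),\qquad\nu(x)=\|\psi(x)\|^2_{\Gamma^{-1}} .$$
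The estimate is
$$\hat r_t(x,a)=g_\eta(x,a)-\ell(x)+1+S(x),\qquad S(x)=-[\zeta(x)]_{\kappa(x)}+\kappa(x)\nu(x)+5\bar b(x).$$

### 3.3 The regret bound

**Theorem 1.** *Suppose that Assumption 1 holds, and let $L=dH^2\log(HT)\log(KHT)$. For every $T\ge1$ and every adversary, Algorithm 1 satisfies:*

*(a) $\mathfrak R_T\le c\,H\sqrt{dT\log K}$.*

*(b) $\mathfrak R_T\le c\bigl(\sqrt{L\,N_T(\pi^*)}+L\bigr)$ for every deterministic policy $\pi^*$.*

*(c) Under condition (3),*
$$\mathfrak R_T\le c\left(\frac L\Delta+\sqrt{\frac{LC}\Delta}\right).$$
*In particular, $\mathfrak R_T\le cL/\Delta$ in a stochastic environment with gap $\Delta$.*

Part (c) is also useful without a uniform gap. In a stochastic environment, call a state $u$-close if some action other than $\pi^*(x)$ has gap at most $u$. Suppose that, for all $u$, every policy visits at most $Mu^\rho$ such states per episode in expectation. Then (3) holds with $\Delta=u$ and $C=TMu^{1+\rho}$. Optimizing $u$ gives regret $O\bigl(L^{\frac{1+\rho}{2+\rho}}(MT)^{\frac1{2+\rho}}\bigr)$ whenever $MT\ge L$.

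The following lower bounds adapt the standard arguments of Dani, Hayes and Kakade (2007) and Lai and Robbins (1985).

**Theorem 2.** *(a) Let $d\ge2$, $K\le2^d$ and $T\ge d\log K$. Every algorithm has $\mathfrak R_T\ge cH\sqrt{dT\log K}$ in some environment satisfying Assumption 1.*

*(b) Let $d,H\ge3$, $K\ge2$ and $\Delta\le1/8$. There is a linear MDP with a stochastic environment of gap $\Delta$ in which*
$$\liminf_{T\to\infty}\frac{\mathfrak R_T}{\log T}\ge\frac{c\,dH^2}\Delta$$
*for every algorithm that has $O(\sqrt T)$ regret in all stochastic environments on this MDP.*

### 3.4 Implementation

The update is a concave program with $|\mathcal X|K$ variables. Under the conditions of Neu and Olkhovskaya (2021), it can be carried out without enumerating the states. Their eigenvalue parameter then affects only the running time.

**Theorem 3.** *Suppose also that $\varphi_1\equiv1$, that $\|\varphi\|\le\sigma$, and that the matrix $\Sigma$ of the uniform policy is at least $\lambda_{\min}I$ in every layer. Suppose that we are given $T$, can evaluate $\varphi$ and $m$, and can sample from $P$. Then a randomized implementation of Algorithm 1 satisfies Theorem 1, with a larger universal constant, using $\mathrm{poly}(d,H,K,T,\sigma,1/\lambda_{\min})$ real-arithmetic operations and oracle calls.*

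## 4 Analysis

We derive Theorem 1 from five lemmas, which are proved in Appendix A. Write $z_t=z(\mathcal E_t)$, and let $\mathbb E_t$ condition on the past and on $r_t$. The central quantity is
$$M_t=\max_{\mu\in\mathcal U}\bigl\{\langle\mu,\hat r_t\rangle-\tau_tD_C(\mu\|\mu_t)-\gamma_tD_W(\mu\|\mu_t)\bigr\}.$$

The first lemma collects the properties of the weights. Its last part is what keeps a factor of $\log d$ out of the final bound.

**Lemma 1.** *The Lewis weights exist and are unique. In each layer, $\sum_xw(x)\le2d$, and $q\le w$ for every $\mu\in\mathcal U$. Moreover, for every positive function $p$ on $\mathcal X_h$,*
$$\sum_{x\in\mathcal X_h}\frac{\|m(x)\|^2_{\Gamma_h(p)^{-1}}}{w(x)}\le\|p\|_1,\qquad \|m(x)\|^2_{\Gamma_h(p)^{-1}}\le w(x)^2\|p\|_1 .$$

By Cauchy–Schwarz, it follows that $0\le\mathcal W\le3H\sqrt d$. We also have $0\le\mathcal E\le H\log K$. These ranges enter the usual potential argument.

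**Lemma 2.** *For every $\mu^*\in\mathcal U$,*
$$\sum_{t=1}^T\langle\mu^*,\hat r_t\rangle\le\tau_0H\log K+3H\sqrt d\,\gamma_T+\sum_{t=1}^T\Bigl(M_t+\frac{64z_t}{\tau_t}\Bigr).$$

The next two lemmas show that the estimates are optimistic and that their cost to the learner is small.

**Lemma 3.** *For $0<\alpha\le1/8$, we have pointwise*
$$\alpha|g_\alpha|\le\tfrac14,\qquad\mathbb E_tg_\alpha\ge r_t,\qquad\mathbb E_t[g_\alpha+\alpha g_\alpha^2]\le r_t+5b_\alpha .$$
*In each layer, $\sum_{x,a}\mu_t(x,a)b_\alpha(x,a)\le\alpha d$.*

**Lemma 4.** *For all $\mu'\in\mathcal U$, we have $\mathbb E_t\langle\mu',\hat r_t\rangle\ge\langle\mu',r_t\rangle$. Furthermore,*
$$\mathbb E_tM_t\le\langle\mu_t,r_t\rangle+\frac{9z_t}{\tau_t}+\frac{13H\sqrt d}{\gamma_t}\mathbf 1\{\mathcal E_t>1\}.$$

The choice of $\gamma_t$ gives $\sum_t\mathbf 1\{\mathcal E_t>1\}/\gamma_t\le\sqrt{n_T}/30$. Lemmas 2 and 4 therefore imply
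$$\mathfrak R_T\le8H\sqrt d\log K+\mathbb E\Bigl[181H\sqrt{d(d+n_T)}+73\sum_{t=1}^T\frac{z_t}{\tau_t}\Bigr]. \tag{5}$$
The remaining sum has one bound for each regime.

**Lemma 5.** *On every sample path,*
$$\sum_{t=1}^T\frac{z_t}{\tau_t}\le H\sqrt d\,\min\Bigl\{\sqrt{T\log K},\ \sqrt{\log(HT)\bigl(2+\textstyle\sum_t\mathcal E_t\bigr)}\Bigr\}.$$

**Proof of Theorem 1.** Using $n_T\le T$ and the first bound of Lemma 5 in (5), we get
$$\mathfrak R_T\le cH\sqrt{dT\log K}+cHd\log K .$$
If $T\ge d\log K$, the first term dominates. Otherwise $\mathfrak R_T\le HT\le H\sqrt{dT\log K}$. This proves (a).

For (b), consider the distribution that gives relative weight $1$ to $\pi^*(x)$ and $1/(KHT)$ to each other action. Entropy is at most cross-entropy, so the entropy of $\pi_t(\cdot|x)$ is at most
$$\bigl(1-\pi_t(\pi^*(x)|x)\bigr)\log(KHT)+\frac1{HT}.$$
Multiplying by $q_t(x)$ and summing gives $\mathbb E\sum_t\mathcal E_t\le N_T(\pi^*)\log(KHT)+1$. Now apply $n_T\le\sum_t\mathcal E_t$, the second bound of Lemma 5 and Jensen's inequality to (5). The terms that do not involve $N_T(\pi^*)$ are $O(L)$, which proves (b).

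For (c), we may assume $\mathfrak R_T>0$. Substituting (3) into (b) gives
$$\mathfrak R_T\le c\sqrt{L\mathfrak R_T/\Delta}+c\sqrt{LC/\Delta}+cL .$$
The first term is at most $\mathfrak R_T/2+c^2L/(2\Delta)$. Rearranging and using $\Delta\le1$ completes the proof. ∎

## 5 Discussion

With known dynamics, adapting to stochastic rewards costs only a constant factor in the worst-case regret, for $K\le2^d$. Both guarantees come from tracking one observable quantity, the entropy of the learner's policy.

A logarithmic factor separates Theorem 1(c) from Theorem 2(b). It arises when entropy is converted into a count of suboptimal actions, and we do not know whether it can be removed. The same step requires the optimal action in each state to be unique.

Our bounds hold in expectation against a fixed comparator, and the polynomial in Theorem 3 is far from practical. The main open question is whether a similar pair of guarantees is possible with unknown transitions.

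## A Omitted proofs

### A.1 The proof of Proposition 1

The integrand in $F_t$ is continuous, nonincreasing and bounded between two positive constants. The integral is thus an increasing concave function of the concave function $\mathcal E$, so $F_t$ is concave.

Suppose that $\mu$ has a zero entry, and replace it by $(1-\delta)\mu+\delta\mu_0$. Each state contributes a nonnegative concave term to $\mathcal E$ and to $\mathcal W$, and each such term decreases by at most $O(\delta)$. If $q(x)=0$, the contribution of $x$ to $\mathcal W$ increases by order $\sqrt\delta$. If $q(x)>0=\mu(x,a)$, its contribution to $\mathcal E$ increases by order $\delta\log(1/\delta)$. In both cases $F_t$ increases for small $\delta$. Hence $\mu_t>0$.

By the definition of $\tau_t$, we have $\nabla\Psi_t(\mu_t)=\nabla F_t(\mu_t)$. Optimality gives $\langle\nabla\Psi_t(\mu_t),\mu-\mu_t\rangle\le0$, which is (4) by the definition of a Bregman divergence. ∎

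### A.2 The proof of Lemma 1

Existence follows by the argument of Cohen and Peng (2015). The map
$$p\longmapsto\bigl(\|m(x)\|_{\Gamma_h(p)^{-1}}\bigr)_{x\in\mathcal X_h} \tag{6}$$
preserves positivity, since reachable states have $m(x)\ne0$. It is monotone and homogeneous of degree $1/2$. It therefore contracts the complete metric $\|\log p-\log p'\|_\infty$ by a factor of $1/2$, and has a unique fixed point.

Choose coordinates on the span of the $m(x)$ in which $\Gamma_h(w^\star)=I$. Then $\|m(x)\|=w^\star(x)$, and taking traces gives $\sum_xw^\star(x)\le d$.

For $q$ and $y$ as in (2), we have $q(x)\le w^\star(x)\|y\|$. Thus
$$\|y\|^2=\sum_x\frac{q(x)^2}{w^\star(x)}\le\|y\|\sum_xq(x)=\|y\| .$$
It follows that $\|y\|\le1$ and $q\le w^\star$.

Finally, let $B=\Gamma_h(p)^{-1}$. Two applications of Cauchy–Schwarz give
$$\operatorname{tr}B=\sum_x\frac{m(x)^\top Bm(x)}{w^\star(x)}\le\sum_x\|Bm(x)\|\le\Bigl(\|p\|_1\sum_x\frac{\|Bm(x)\|^2}{p(x)}\Bigr)^{1/2}=\sqrt{\|p\|_1\operatorname{tr}B}.$$
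Hence $\operatorname{tr}B\le\|p\|_1$, and consequently $m(x)^\top Bm(x)\le w^\star(x)^2\|p\|_1$. All claims now follow from $w^\star\le w\le2w^\star$. ∎

### A.3 The proof of Lemma 2

By (4), every $\mu\in\mathcal U$ satisfies
$$\Psi_t(\mu)+\langle\mu,\hat r_t\rangle\le\Psi_t(\mu_t)+M_t .$$
Taking $\mu=\mu_{t+1}$ gives
$$\Psi_{t+1}(\mu_{t+1})\le\Psi_t(\mu_t)+M_t+(\tau_{t+1}-\tau_t)\mathcal E_{t+1}+3H\sqrt d\,(\gamma_{t+1}-\gamma_t).$$
Taking $t=T$ and $\mu=\mu^*$ gives $\sum_t\langle\mu^*,\hat r_t\rangle\le\Psi_T(\mu_T)+M_T$, because both regularizers are nonnegative. The initial value satisfies
$$\Psi_1(\mu_1)\le\tau_0H\log K+(\tau_1-\tau_0)\mathcal E_1+3H\sqrt d\,\gamma_1 .$$
Sum these inequalities and use $(\tau_t-\tau_{t-1})\mathcal E_t\le G_t(\mathcal E_t)\mathcal E_t/\tau_t\le64z_t/\tau_t$. ∎

### A.4 The proof of Lemma 3

Since $\mu_t>0$, the range of $\Sigma$ contains every feature vector of the layer. Hence $\mathbb E_tZ=r_t$, $\ \mathbb E_tZ^2\le v$ and $\sum_{x,a}\mu_tv=\operatorname{rank}\Sigma\le d$. The last fact gives the bound on $\sum\mu_tb_\alpha$.

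Write $b=b_\alpha$ and $g=g_\alpha$. Then $g$ is a convex combination of $[Z]_\alpha$ and $2$, both at most $1/(4\alpha)$ in absolute value. Also $(1-b)\alpha v\le b$. We have
$$\mathbb E_tg-r_t=(1-b)\bigl(\mathbb E_t[Z]_\alpha-r_t\bigr)+b(2-r_t).$$
By (1), the first term lies in $[-b,b]$, and the second lies in $[b,2b]$. Thus $0\le\mathbb E_tg-r_t\le3b$. Convexity of the square gives $\alpha\mathbb E_tg^2\le(1-b)\alpha v+4\alpha b\le2b$. ∎

### A.5 The proof of Lemma 4

For distributions $Q',Q$ and a function $f$ with $\eta f\le1$,
$$\mathbb E_{Q'}f-\frac1\eta\mathrm{KL}(Q'\|Q)\le\frac1\eta\log\mathbb E_Qe^{\eta f}\le\mathbb E_Q[f+\eta f^2]. \tag{7}$$
The first inequality is the Gibbs variational principle. The second uses $e^s\le1+s+s^2$ for $s\le1$.

**The case $\mathcal E_t\le1$.** Here $\tau_t^2\ge G_t(\mathcal E_t)\ge64dH^2$. Lemma 3 therefore applies with $\alpha=\eta H\le1/8$, and gives the optimism claim.

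By the chain rule, $D_C(\mu'\|\mu_t)$ is the relative entropy between the trajectory laws of $\pi'$ and $\pi_t$. Apply (7) with $f$ equal to the sum of $\hat r_t$ along a trajectory, for which $\eta|f|\le1/4$. Bounding $f^2$ by Cauchy–Schwarz gives
$$M_t\le\langle\mu_t,\hat r_t+\eta H\hat r_t^2\rangle .$$
By Lemma 3, its expectation is at most $\langle\mu_t,r_t\rangle+5\eta dH^2=\langle\mu_t,r_t\rangle+5z_t/\tau_t$.

**The case $\mathcal E_t>1$.** Here $\eta\le1/8$ and $\beta\le1/(60\sqrt d)$. We drop the index $t$ and put $\bar r(x)=\sum_a\pi(a|x)r(x,a)$. Unlabelled sums run over the states of one layer.

*Step 1: size and variance.* Lemma 1 gives $\|p\|_1\le1+32\beta^2d\le2$ and $p\le2w$. Using its last part,
$$\kappa\le\frac1{40},\qquad\kappa^2\nu=\frac{\beta^2\|m\|^2_{\Gamma^{-1}}}{wp}\le\frac{2\beta^2w}p\le\frac18,\qquad\sum p\kappa^2\nu\le2\beta^2 . \tag{8}$$
Since $\Gamma=\sum p\,\psi\psi^\top$, we have $\sum p\nu\le d$. Cauchy–Schwarz then gives
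$$\sum q\kappa\nu\le\sum p\kappa\nu\le\beta\sqrt{2d}. \tag{9}$$
Moreover, $\sum q\,\psi\psi^\top\preceq\Gamma$ implies $\mathbb E_t\zeta^2\le\nu$. By (1),
$$-\mathbb E_t\zeta+5\bar b\ \le\ \mathbb E_tS\ \le\ -\mathbb E_t\zeta+2\kappa\nu+5\bar b. \tag{10}$$

*Step 2: bias.* Write $q'=\langle m,y\rangle$ as in (2). Then $\sum q'\psi=\Gamma y$, so $\sum q'\zeta=q'(X)(1-Y)/p(X)$. Taking expectations,
$$\mathbb E_t\sum q'\zeta=\sum q'\,\frac qp\,(1-\bar r). \tag{11}$$
As $q\le p$, equations (10) and (11) give $\mathbb E_t\sum q'(1+S)\ge\sum q'(\bar r+5\bar b)$. Lemma 3 and (7) give $\mathbb E_t\ell\le\bar r+5\bar b$ and $\mathbb E_tg_\eta\ge r$. Together these prove the optimism claim.

For $q'=q$, we have $\sum q(1-q/p)\le\sum(p-q)\le32\beta^2d$. Combining this with (9)–(11) and Lemma 3 gives
$$\mathbb E_t\sum q(1+S)\le\sum q\bar r+32\beta^2d+2\beta\sqrt{2d}+5\eta d. \tag{12}$$

*Step 3: stability.* The first inequality of (7), applied at each state, gives
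$$\langle\mu',g_\eta-\ell\rangle\le\tau D_C(\mu'\|\mu).$$
Put $\delta=\sqrt{q'}-\sqrt q$. Since $q\le p$, a state contributes at least $\delta^2/\kappa$ to $\gamma D_W(\mu'\|\mu)$. By (8), $\kappa S\le\frac14+\frac18+\frac5{40}=\frac12$. Therefore
$$(q'-q)S-\frac{\delta^2}\kappa\le2\sqrt q\,\delta S-\frac{\delta^2}{2\kappa}\le2\kappa qS^2 .$$
Both $q$ and $q'$ sum to one in each layer, so
$$M_t\le\sum_{x\in\mathcal X}q(x)\bigl(1+S(x)+2\kappa(x)S(x)^2\bigr).$$
By (8) and $\bar b\le1$,
$$\mathbb E_tS^2\le3(\nu+\kappa^2\nu^2+25\bar b)\le\tfrac{27}8\nu+75\bar b .$$
In each layer this gives $2\sum q\kappa\,\mathbb E_tS^2\le\frac{27}4\beta\sqrt{2d}+\frac{15}4\eta d$.

Adding (12), each layer contributes at most $\sum q\bar r+13\beta\sqrt d+9\eta d$ to $\mathbb E_tM_t$. Sum over the layers and use $dH\le z_t$. ∎

### A.6 The proof of Lemma 5

Put $u_t=\max\{\mathcal E_t,t^{-2}\}$, so that $\tau_t^2-\tau_{t-1}^2=64z_t/u_t$. If $u_t\le B$ on a set $I$ of episodes, then
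$$\sum_{t\in I}\frac{z_t}{\tau_t}\le\frac{\sqrt B}8\sum_{t\in I}\frac{z_t}{\sqrt{\sum_{s\in I,\,s\le t}z_s}}\le\frac14\sqrt{B\sum_{t\in I}z_t}.$$
For the episodes with $\mathcal E_t\le2$, use $B=2$ and $z_t\le dH^2$. For the others, use $B=H\log K$ and $z_t=dH$. The total is at most
$$\tfrac14H\sqrt{dT}\bigl(\sqrt2+\sqrt{\log K}\bigr)\le H\sqrt{dT\log K}.$$

For the second bound, Cauchy–Schwarz gives
$$\Bigl(\sum_t\frac{z_t}{\tau_t}\Bigr)^2\le\frac1{64}\Bigl(\sum_tz_tu_t\Bigr)\sum_t\frac{\tau_t^2-\tau_{t-1}^2}{\tau_t^2}\le\frac{dH^2}{64}\Bigl(2+\sum_t\mathcal E_t\Bigr)\log\frac{\tau_T^2}{\tau_0^2}.$$
Finally, $\tau_T^2/\tau_0^2\le1+H^2T^3\le(HT)^3$. ∎

## B The proof of Theorem 2

**Part (a).** Let $k=\min\{\lfloor\log_2K\rfloor,d-1\}$ and $J=\lfloor(d-1)/k\rfloor$. Each layer $h\ge2$ has $J$ states, reached uniformly whatever the learner does. The actions are the vectors $a\in\{\pm1\}^k$, with repetitions if needed. The features are $\varphi(j,a)=(1,e_j\otimes a)$, padded with zeros. The initial state has feature $e_1$ and reward zero.

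Draw hidden vectors $\omega_{h,j}\in\{\pm1\}^k$ independently and uniformly. With independent $\xi=\xi_{t,h}$ uniform on $[0,1]$, set
$$r_t(j,a)=\xi+\xi(1-\xi)s,\qquad s=\delta\langle a,\omega_{h,j}\rangle,\qquad\delta=\tfrac1{42}\sqrt{J/T}.$$
The condition on $T$ gives $|s|\le1/2$, so these linear rewards lie in $[0,1]$.

An observed reward has mean $1/2+s/6$ and density $f_s(y)=((1+s)^2-4sy)^{-1/2}\in[2/3,2]$ on $[0,1]$. Since $|\partial_sf_s|=|1+s-2y|f_s^3\le12$,
$$\mathrm{KL}(f_s\|f_{s'})\le\chi^2(f_s\|f_{s'})\le216(s-s')^2 .$$
Flipping one coordinate of $\omega_{h,j}$ thus changes the law of the interaction by relative entropy at most $864\delta^2T/J\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

In each episode, the learner therefore visits this state and gets this coordinate wrong with probability at least $1/(4J)$. Each such error costs $\delta/3$ in expectation. The regret averaged over $\omega$ is at least $(H-1)kT\delta/12$. The claim follows from $kJ\ge(d-1)/2$ and $k\ge\frac12\log_2K$.

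**Part (b).** Let $J=\lfloor(d-1)/2\rfloor$. The initial state leads uniformly to $J$ states in layer 2. At state $j$, action 2 enters a chain $(j,2)$, and all other actions enter a chain $(j,1)$. A chain has one state in each of the layers $3,\dots,H$ and cannot be left.

Let $\iota(x,a)=1$ if $a=1$, or if $a=2$ and $x\in\mathcal X_2$. Otherwise let $\iota(x,a)=0$. The reward is $\iota/2$, plus $B_t(j,i)/2$ at every state of chain $(j,i)$. The $B_t(j,i)$ are independent Bernoulli variables with mean $1/2$ for $i=1$ and $1/2-\epsilon$ for $i=2$, where $\epsilon=2\Delta/(H-2)\le1/4$.

As features, take $\iota$ and the indicator vector of the chain entered or occupied, using a fixed indicator at $x_1$. This is a linear MDP of dimension $2J+1\le d$. Action 2 in layer 2 has gap $\Delta$, and all other suboptimal actions have gap $1/2$.

Let $N_j$ count the entries into chain $(j,2)$. Consider the alternative environment in which $B_t(j,2)$ has mean $1/2+\epsilon$. The relative entropy between the two interaction laws is at most $16\epsilon^2\mathbb EN_j$.

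By the assumed regret bound and Markov's inequality, the event $\{N_j\ge T/(4J)\}$ has probability $O(T^{-1/2})$ in the original environment. Its complement has probability $O(T^{-1/2})$ in the alternative, since state $j$ is visited at least $T/(2J)$ times except with exponentially small probability. The Bretagnolle–Huber inequality $Q(E)+Q'(E^c)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ gives $16\epsilon^2\mathbb EN_j\ge\frac12\log T-O(1)$. Therefore
$$\mathfrak R_T\ge\Delta\sum_j\mathbb EN_j\ge\frac{J(H-2)^2}{128\Delta}\log T-O(1).\qquad∎$$

## C Implementation by sampling

We prove Theorem 3. Here "poly" means polynomial in $d,H,K,T,\sigma,1/\lambda_{\min}$. A quantity is *computable* if sampling approximates it to any prescribed inverse-polynomial accuracy and failure probability in polynomial time. For functions, the accuracy is uniform over states and actions. The first layer has one state and is handled exactly.

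**Conditioning.** Let $\delta=(HT)^{-2}$. In each layer $h\ge2$, multiply $m$ by $1-\delta$ and add $2d$ dummy states with
$$m=\frac\delta{2d}\Bigl(e_1\pm\frac{e_i}{2\sigma}\Bigr),\qquad i=1,\dots,d.$$
The dummy states copy the features of one sampled state of the layer. Since $\varphi_1\equiv1$, the result is a linear MDP. Its eigenvalue parameter is at least $\lambda_{\min}/2$, and the dummy states ensure that $\Gamma_h(p)\succeq I/(\mathrm{poly}\cdot\max p)$.

We use the algorithm designed for this modified MDP. Its runs in the two MDPs can be coupled to agree with probability at least $1-1/(HT)$. The value of a fixed policy changes by at most $H^2\delta$ per episode. So $\mathfrak R_T$ and $N_T(\pi^*)$ change by $O(1)$, and we may work in the modified MDP.

**Sums over states.** Let $\Sigma_0$ be the matrix $\Sigma$ of the uniform policy in the layer before $x$. By Assumption 1,
$$m(x)=\Sigma_0^{-1}\sum_{x',a}\mu_0(x',a)\varphi(x',a)P(x|x',a).$$
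Hence $\|m(x)\|\le(2\sigma/\lambda_{\min})\,q_0(x)$, and every $\mu\in\mathcal U$ satisfies $\mu\le\mathrm{poly}\cdot\mu_0$.

For any policy that we can run, simulation estimates the vectors $y$ in (2). This gives $q(x)$ with error an arbitrarily small inverse-polynomial multiple of $q_0(x)$, simultaneously for all $x$. In particular, $\mu/q_0$ and $m/q_0$ are computable. Sampling from $q_0$ and applying Hoeffding's inequality now shows that $\sum_xf(x)$ is computable whenever $f/q_0$ is computable and polynomially bounded.

**The weights.** We have $q_0\le w^\star\le d$. The lower bound on $\Gamma_h(w^\star)$ then gives $w^\star\le\mathrm{poly}\cdot q_0$.

If $p$ is within a polynomial factor of $q_0$ and $p/q_0$ is computable, then $\Gamma_h(p)$ is computable and has eigenvalues at least $1/\mathrm{poly}$. We can therefore apply the map (6) with error at most $1/10$ in the logarithmic metric. Starting from $q_0$, the distances to $w^\star$ satisfy $D_{j+1}\le D_j/2+1/10$, and fall below $1/3$ after logarithmically many steps. Multiplying the last iterate by $e^{1/3}$ gives an admissible $w$, stored as one matrix per layer.

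**The estimates.** Put $\varepsilon=1/(HT)$ and restrict the updates to $\mathcal U_\varepsilon=(1-\varepsilon)\mathcal U+\varepsilon\mu_0$. On this set, the ratios $\mu/q_0$, $p/q_0$ and $w/q_0$, the numbers $\kappa$, and the eigenvalues of $\Sigma$ and $\Gamma$ all lie between $1/\mathrm{poly}$ and $\mathrm{poly}$. Hence $\mathcal E(\mu_t)$, $\Sigma$ and $\Gamma$ are computable.

We take the computed entropy, clipped to $[0,H\log K]$, as $\mathcal E_t$. It determines $\tau_t$, $n_t$ and the choice of estimator. Given these, $\hat r_t$ is a polynomially bounded and polynomially Lipschitz function of computable quantities. We store an approximation with uniform error at most $\varepsilon$, and build later objectives from the stored functions.

**The update.** We use the Frank–Wolfe method over occupancy measures, as in Hazan et al. (2019). On $\mathcal U_\varepsilon$, the gradient
$$\nabla F_t(\mu)(x,a)=\sum_{s<t}\hat r_s(x,a)+\gamma_t\sqrt{\frac{w(x)}{q(x)}}-\sqrt{\tau_{t-1}^2+G_t(\mathcal E(\mu))}\,\log\pi(a|x)$$
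is computable and polynomially bounded. By the same ratio bounds, the derivative of $F_t$ along any segment, parametrized by $[0,1]$, is $\Lambda$-Lipschitz for some $1\le\Lambda\le\mathrm{poly}$.

Given an approximate gradient $f$, run backward induction with $Q(x,a)=f(x,a)+\langle\varphi(x,a),\xi_h\rangle$. Here $\xi_H=0$, and $\xi_h$ approximates the computable vector $\sum_{x'\in\mathcal X_{h+1}}m(x')\max_aQ(x',a)$. If these vectors have error at most $\epsilon'$, the greedy policy is $2H\sigma\epsilon'$-optimal for $f$.

We can thus find $\mu'\in\mathcal U_\varepsilon$ maximizing $\langle\nabla F_t(\mu),\mu'-\mu\rangle$ within $\varepsilon/4$, and estimate its value within $\varepsilon/4$. If the estimate is at most $\varepsilon/2$, we stop, and the first-order optimality condition holds within $\varepsilon$. Otherwise, a step of size $\varepsilon/(4\Lambda)$ towards $\mu'$ increases $F_t$ by at least $\varepsilon^2/(32\Lambda)$. The range of $F_t$ is polynomial, so the method, started at $\mu_0$, stops after polynomially many steps.

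The output is a mixture of policies, which we play by drawing one component per episode. The analysis uses only its occupancy measure. To evaluate a stored function or policy at a state, we evaluate all stored objects at that state once, in their order of creation. This takes polynomial time. Each policy's mean features are estimated by simulating that policy itself, so approximation errors do not compound.

**The effect on the regret.** Make the total probability of an inaccurate sample estimate at most $1/(HT)$. For the analysis, replace inaccurate estimates by their exact values. This changes $\mathfrak R_T$ and $N_T(\pi^*)$ by $O(1)$.

With a sufficiently accurate $\mathcal E_t$, inequality (4) holds on $\mathcal U_\varepsilon$ up to an additive $2\varepsilon$, and $\tau_t|\mathcal E_t-\mathcal E(\mu_t)|\le\varepsilon$. Lemmas 3–5 apply unchanged to the exact estimator at the measure $\mu_t$ actually played. Using its stored approximation in Lemma 2 costs at most $2H\varepsilon$ per episode. Moving the comparator into $\mathcal U_\varepsilon$ costs at most $H\varepsilon$ per episode. The total added regret is $O(HT\varepsilon)=O(1)$, which the constants of Theorem 1 absorb. ∎
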